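\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\ZZ{\mathbb{Z}}
\def\mL{\mathcal{L}}
\def\mB{\mathcal{B}}
\def\mH{\mathcal{H}}
\def\mW{\mathcal{W}}
\def\mD{\mathcal{D}}
\def\mS{\mathcal{S}}
\def\mN{\mathcal{N}}
\def\mV{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Worst-Case $\mL^p$ Rates, $p>2$, for Linearized ReLU$^k$ Networks\\ with Quasi-Uniform Parameters on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy that quasi-uniform hidden parameters guarantee for linearized shallow ReLU$^k$ networks in $\mL^p(\SS^d)$, where $d\geq2$ and $2<p\leq\infty$. Put $\delta=\frac12-\frac1p$ and $r_p=k+1+\frac{d-1}{p}$. For $0<s<r_p+d\delta$, every quasi-uniform sequence approximates the parity-compatible Besov space $\mB^s_{p,\infty,*}(\SS^d)$ at the order $n^{-\frac sd\cdot\frac{r_p}{r_p+d\delta}}$. We construct a nested, antipodally quasi-uniform sequence and one function in $\mB^s_{\infty,\infty,*}(\SS^d)$ for which this order is exact, even with unrestricted coefficients. Hence the Besov characterization proved by Liu, Mao, Siegel and Xu for $p=2$ extends to no $p>2$. For the dyadic cubed-sphere grid, with $k\geq1$ and $s<r_p+2\delta$, the exact order on $\mB^s_{p,\infty,*}(\SS^d)$ is $n^{-\frac sd\cdot\frac{r_p}{r_p+2\delta}}$ up to logarithms. A power of $n$ is also lost whenever, in some open set, the parameters and their antipodes lie on equally spaced level sets, at spacing of order $n^{-1/d}$, of a smooth function without critical points.
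\end{abstract}

\section{Introduction}

Once the hidden parameters of a shallow network are fixed, the network ranges over a linear space, and its accuracy is governed by the geometry of those parameters. The usual geometric hypothesis, borrowed from finite elements and scattered data approximation, is quasi-uniformity. In $\mL^2$ this hypothesis and its antipodal variant support direct, inverse and saturation theorems \cite{integral,lower,optimal,source,domains}. For finite elements, the same mesh condition gives the same rate in every $\mL^p$. We show that ridge functions behave differently, and we compute the exact loss for $p>2$.

Let $k\in\NN_0$, and let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. For a finite set $\Theta\subset\SS^d$, write
\[
 L^k(\Theta)=\operatorname{span}\{\eta\mapsto\sigma_k(\theta\cdot\eta):\theta\in\Theta\},\qquad
 E(f,\Theta)_p=\inf_{g\in L^k(\Theta)}\|f-g\|_{\mL^p(\SS^d)}.
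\]
The symbol $\Theta_n$ denotes a set of $n$ points. As in \cite{source}, $L^{k,\alpha}_{n,M}(\Theta_n)$ consists of the networks $\sum_{\theta\in\Theta_n}a_\theta\sigma_k(\theta\cdot\eta)$ with $(n\sum_\theta a_\theta^2)^{1/2}\leq n^\alpha M$. A network has no spherical harmonics of degree $m>k$ with $m-k$ even, and a subscript $*$ on a function space imposes this restriction. Three exponents are used throughout:
\begin{equation}\label{eq:exponents}
 r=\frac{d+2k+1}{2},\qquad \delta=\frac12-\frac1p,\qquad r_p=r-(d-1)\delta=k+1+\frac{d-1}{p}.
\end{equation}

Petrushev \cite{petrushev} obtained Sobolev rates in $\mL^2$ on the ball with product grids of directions and biases. Liu, Mao and Xu \cite{integral} proved the $\mL^2$ rate $n^{-s/d}$ on $\mH^s$, $s\leq r$, for all quasi-uniform parameters, and Mao and Xu \cite{lower} showed that it saturates at $s=r$ under antipodal quasi-uniformity. Our starting point is the theorem of Liu, Mao, Siegel and Xu \cite[Theorem~2.1]{source}. For every quasi-uniform sequence and $s=r-\alpha d\in(0,r)$, it states that
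\begin{equation}\label{eq:source}
 f\in\mB^s_{2,\infty,*}(\SS^d)\quad\Longleftrightarrow\quad
 \inf_{g\in L^{k,\alpha}_{n,M}(\Theta_n)}\|f-g\|_{\mL^2(\SS^d)}\lesssim n^{-\frac sd}\ \text{ for some }M.
\end{equation}
For nested, antipodally quasi-uniform sequences and $s<k+\frac12$, the same theorem removes the coefficient bound.

Several results suggest that the rate in \eqref{eq:source} might persist for $p>2$. If the hidden parameters may depend on the target, then $n^{-s/d}$ is attained on Euclidean balls for H\"older and Sobolev classes with $s<r$, for all $2\leq p\leq\infty$ \cite{yangzhou,radon}. Mhaskar \cite{mhaskar} gave uniform estimates with target-independent parameters, for classes defined through the representing density. He and Tian \cite{hetian} gave $\mL^p$ estimates with random parameters, which hold with high probability for each fixed target with an $\mL^p$ density. They also placed such targets, for $2\leq p<\infty$, sharply between the Sobolev spaces of orders $r\pm(d-1)\delta$; the gap is the Seeger--Sogge--Stein loss \cite{sss}. These works leave two questions open.
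\begin{enumerate}
 \item Which $\mL^p$ rate on $\mB^s_{p,\infty,*}(\SS^d)$ follows from quasi-uniformity alone?
 \item Do the regular grids that one would naturally use attain the rate $n^{-s/d}$?
\end{enumerate}

We answer the first question for all $d\geq2$, $k\geq0$ and $2<p\leq\infty$. The exact worst-case order is
\begin{equation}\label{eq:introrate}
 n^{-\frac sd\cdot\frac{r_p}{r_p+d\delta}}\quad\text{if }0<s<r_p+d\delta,\qquad\qquad n^{-\frac{r_p}{d}}\quad\text{if }s>r_p+d\delta.
\end{equation}
For $s<r$, the upper bound is attained within the coefficient budget of \eqref{eq:source}. The lower bound allows arbitrary coefficients, and it holds for one target, at every width, along a nested and antipodally quasi-uniform sequence. Thus the direct implication in \eqref{eq:source} fails for every $p>2$ and every $s\in(0,r)$. In the uniform norm the guaranteed rate never improves on $n^{-(k+1)/d}$, the rate of finite elements of degree $k$.

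The second question has a negative answer for the dyadic cubed-sphere grid
\begin{equation}\label{eq:grid}
 \Gamma_N=\big\{z/|z|:\ z\in\ZZ^{d+1},\ \max\nolimits_i|z_i|=N\big\},\qquad N=2,4,8,\dots,
\end{equation}
which describes hidden weights rounded to a fixed number of binary digits. These sets are nested and quasi-uniform, and $\#\Gamma_N\simeq N^d$. When $d=2$, they realize the worst case \eqref{eq:introrate}. For ReLU networks on $\SS^2$, for example, the uniform error on $\mB^s_{\infty,\infty,*}$, $0<s<3$, is of order $n^{-s/3}$ instead of $n^{-s/2}$. For general $d$ and $k\geq1$, the exact order is \eqref{eq:introrate} with $2\delta$ in place of $d\delta$, up to logarithms. A power of $n$ is still lost on curved grids, in the sense of Definition~\ref{def:layered}.

The lower bounds come from aliasing in the parameter variable. We construct two functions of $\theta$, of frequencies $\lambda\ll n^{1/d}$ and $n^{1/d}$, which agree on $\Theta_n$. The density representing their difference annihilates every network. The density of the high-frequency function is the larger one in $\mL^2$, but it concentrates on a small set. In the dual space $\mL^{p'}$ it is therefore no larger than the other, and the annihilator detects a target of frequency $\lambda$.

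Functions invisible to finitely many projections are classical in tomography \cite{logan}, and the displacement of aliased frequencies by Fourier integral operators is described in \cite{stefanov}. Concentration at a focus is also what makes the estimates of \cite{sss} sharp. Our upper bounds use local polynomial reproduction in the parameter variable, an idea applied to ridge dictionaries in \cite{siegelxu}.

Section~2 states the theorem. Section~3 collects standard facts and constructs the parameter sets and test functions. Section~4 proves the four items in order.

\section{Main Results}

\begin{definition}\label{def:layered}
A sequence $\{\Theta_n\}_{n=1}^\infty$ is \emph{layered} if there are a nonempty open set $U\subset\SS^d$, a smooth function $\Phi:U\to\RR$ without critical points, and real numbers $\omega_n\simeq n^{1/d}$ and $c_n$, such that
\[
 \omega_n\Phi(\theta)+c_n\in2\pi\ZZ\qquad\text{for all }\theta\in U\cap(\Theta_n\cup-\Theta_n).
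\]
\end{definition}

Listing $\Gamma_2,\Gamma_4\setminus\Gamma_2,\dots$ point by point gives a nested layered sequence, with $\Phi=\theta_d/\theta_{d+1}$ near the pole. Another example is any sequence carried by about $n^{1/d}$ parallels that are symmetric about the equator and equally spaced in latitude or in height. The position of the points within the layers is irrelevant.

For $j\in\{2,d\}$, put
\[
 \beta_j(s)=r_p\min\Big\{1,\frac{s}{r_p+j\delta}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $d\geq2$, $k\in\NN_0$, $2<p\leq\infty$ and $s>0$.
\begin{enumerate}
\item\label{item1} Let $\{\Theta_n\}_{n=1}^\infty$ be quasi-uniform and $f\in\mB^s_{p,\infty,*}(\SS^d)$. If $s\neq r_p+d\delta$, then
\begin{equation}\label{eq:upper}
 E(f,\Theta_n)_p\lesssim n^{-\beta_d(s)/d}\|f\|_{\mB^s_{p,\infty}}.
\end{equation}
If $s=r_p+d\delta$, this holds with an extra factor $\log(n+1)$. If $s=r-\alpha d$ with $\alpha>0$, the approximants can be taken in $L^{k,\alpha}_{n,M}(\Theta_n)$ with $M\lesssim\|f\|_{\mB^s_{p,\infty}}$.

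\item\label{item2} There are a nested, antipodally quasi-uniform sequence $\{\Theta_n\}_{n=1}^\infty$ and a function $f\in\mB^s_{\infty,\infty,*}(\SS^d)$ such that
\begin{equation}\label{eq:lower}
 E(f,\Theta_n)_p\gtrsim n^{-\beta_d(s)/d}\qquad\text{for all }n.
\end{equation}

\item\label{item3} There is $f\in\mB^s_{p,\infty,*}(\SS^d)$ with $E(f,\Gamma_N)_p\gtrsim N^{-\beta_2(s)}$ for $N=2,4,8,\dots$. If $k\geq1$, then every $f\in\mB^s_{p,\infty,*}(\SS^d)$ satisfies
\begin{equation}\label{eq:gridupper}
 E(f,\Gamma_N)_p\lesssim N^{-\beta_2(s)}(\log N)^{d+1}\|f\|_{\mB^s_{p,\infty}}.
\end{equation}

\item\label{item4} If $\{\Theta_n\}_{n=1}^\infty$ is layered, then for all sufficiently large $n$,
\begin{equation}\label{eq:layered}
 \sup\big\{E(f,\Theta_n)_p:\ f\in\mB^s_{p,\infty,*}(\SS^d),\ \|f\|_{\mB^s_{p,\infty}}\leq1\big\}\gtrsim n^{-\frac sd\cdot\frac{r_p+\delta}{r_p+2\delta}}.
\end{equation}
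If the sequence is also nested, there is no $t>0$ for which
\begin{equation}\label{eq:class}
 \mB^s_{p,\infty,*}(\SS^d)=\big\{f\in\mL^p(\SS^d):\ \sup\nolimits_nn^{t/d}E(f,\Theta_n)_p<\infty\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

At $p=2$ the formula for $\beta_j(s)$ gives the known exponent $\min\{s,r\}$, while $\beta_j(s)<s$ for every $p>2$. We do not claim that the exponent in \eqref{eq:layered} or the logarithmic factors are sharp.

\section{Preliminaries}

We use the unnormalized surface measure on $\SS^d$, abbreviate $\mL^p$ norms to $\|\cdot\|_p$, and let $p'$ be the conjugate exponent. Implied constants may depend on $d,k,p,s$, on fixed cutoff functions, and on the data in the definitions of quasi-uniform and layered sequences. We fix an even integer $\nu>\max\{s,r\}$.

\subsection{Besov spaces and the ridge transform}

Let $\PP_J$ be the space of spherical polynomials of degree at most $J$. We use the Besov norm
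\[
 \|f\|_{\mB^s_{p,\infty}}=\|f\|_p+\sup_{J\geq1}J^s\dist_p(f,\PP_J).
\]
The following facts hold for $1\leq p\leq\infty$ and $J\in\NN$; see \cite[Chapters~2 and~4]{daixu}. There are spherical harmonic multipliers $\mV_J:\mL^p\to\PP_{2J}$, bounded on $\mL^p$ uniformly in $J$, which fix $\PP_J$. Jackson's inequality gives $\dist_p(g,\PP_J)\lesssim J^{-\nu}\|g\|_{\mW^{\nu,p}}$ for smooth $g$. Each rotation generator $\eta_i\partial_l-\eta_l\partial_i$ maps $\PP_J$ to itself, with $\mL^p$ norm $\lesssim J$.

Define
\[
 T\phi(\theta)=\int_{\SS^d}\sigma_k(\theta\cdot\eta)\phi(\eta)\,d\eta.
\]
This symmetric operator multiplies the harmonics of degree $m$ by a number which is zero if $m>k$ and $m-k$ is even, and has modulus $\simeq(1+m)^{-r}$ otherwise; see \cite[Appendix~D]{bach} and \cite[Section~3.3]{source}. Hence $T:\mH^t\to\mH_*^{t+r}$ is bounded for every real $t$, and its restriction to $\mH^t_*$ is an isomorphism. We write $T^{-1}$ for the inverse of this restriction. It preserves degree and parity and commutes with rotations.

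We shall repeatedly use H\"older's inequality in the forms
\begin{equation}\label{eq:holder}
 \|g\|_p\leq\|g\|_\infty^{2\delta}\|g\|_2^{1-2\delta},\qquad
 \|\phi\|_{p'}\leq\|\phi\|_1^{2\delta}\|\phi\|_2^{1-2\delta},
\end{equation}
together with the identities $2\delta(k+1)+(1-2\delta)r=r_p$ and $r_p+d\delta=r+\delta$.

\subsection{Quasi-uniform collections inside prescribed sets}

Let $\rho$ be the geodesic distance and $\rho_\pm(\theta,\theta')=\min\{\rho(\theta,\theta'),\rho(\theta,-\theta')\}$. A set is $t$-dense if every point of $\SS^d$ lies within geodesic distance $t$ of one of its points. A sequence is quasi-uniform if $\Theta_n$ is $Cn^{-1/d}$-dense and is $cn^{-1/d}$-separated for $\rho$. It is antipodally quasi-uniform if the separation holds for $\rho_\pm$, and nested if $\Theta_n\subset\Theta_{n+1}$.

\begin{lemma}\label{lem:select}
Let $Z_{m_0}\subset Z_{m_0+1}\subset\cdots\subset\SS^d$, where $Z_m$ is $2^{-m}$-dense. There is a nested, antipodally quasi-uniform sequence such that $\Theta_n\subset Z_{m(n)}$ and $2^{m(n)}\simeq n^{1/d}$.
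\end{lemma}

\begin{proof}
Start with $X_{l_0-1}=\emptyset$ for a large $l_0$. For $l\geq l_0$ and $t=16^{-l}$, we construct $X_l$ with $X_{l-1}\subset X_l\subset Z_{4l}$ which is $25t$-dense and is $t$-separated for $\rho_\pm$.

Choose a maximal set of centers that is $20t$-separated for $\rho_\pm$. For each center $c$, the open ball of radius $6t$ about $c$ contains at most one point of $X_{l-1}\cup-X_{l-1}$. It also contains three disjoint open balls of radius $2t$. Two of them, with centers $\xi$ and $\xi'$, therefore miss $X_{l-1}\cup-X_{l-1}$. Add to $X_{l-1}$ a point of $Z_{4l}$ within $t$ of $\xi$ and a point of $Z_{4l}$ within $t$ of $-\xi'$. The resulting set $X_l$ is $t$-separated for $\rho_\pm$. Both $c$ and $-c$ lie within $5t$ of it, so it is $25t$-dense.

Volume comparison gives $\#X_l\simeq16^{ld}$. List the points in the order of their construction, and let $\Theta_n$ consist of the first $n$. Apart from finitely many $n$, we have $X_{l-1}\subset\Theta_n\subset X_l$ for some $l>l_0$, which proves the lemma.
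\end{proof}

\subsection{Affine coordinates and annihilating densities}

For $y=(y',y_d)\in\RR^{d-1}\times\RR$, put $\tilde y=(y,1)$ and $\theta(y)=\tilde y/|\tilde y|$. The map $\theta(\cdot)$ is $1$-Lipschitz, and $d\theta=|\tilde y|^{-d-1}dy$. For $H\in C_c^\infty(\RR^d)$, define a smooth function $H^\sharp$ on $\SS^d$, vanishing near the equator, by
\[
 H^\sharp(\theta(y))=|\tilde y|^{-k}H(y),\qquad H^\sharp(-\theta)=(-1)^{k+1}H^\sharp(\theta).
\]
For $H,u\in C_c^\infty(\RR^d)$, set
\[
 \mD H=T^{-1}H^\sharp,\qquad \mS u(\eta)=\int_{\RR^d}u(y)\sigma_k(\tilde y\cdot\eta)\,dy.
\]
The function $\mS u$ is the image under $T$ of the density $\theta(y)\mapsto|\tilde y|^{k+d+1}u(y)$ on the upper hemisphere. Thus $\mD H$ and $\mS u$ belong to $C^\infty_*(\SS^d)$. If $H$ and $u$ are supported in a fixed ball, the equivalence of Sobolev norms in a chart gives
\begin{equation}\label{eq:sobolev}
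 \|\mD H\|_2\lesssim\|H\|_{\mH^r(\RR^d)},\qquad \|\mS u\|_{\mH^j(\SS^d)}\lesssim\|u\|_{\mH^{j-r}(\RR^d)}.
\end{equation}
Since $\int\sigma_k(\tilde y\cdot\eta)\mD H(\eta)\,d\eta=H(y)$, Fubini's theorem gives
\begin{equation}\label{eq:pairing}
 \int_{\SS^d}\mS u\;\mD H=\int_{\RR^d}uH.
\end{equation}
If $H^\sharp$ vanishes on $\Theta$, then $\mD H$ is orthogonal to $L^k(\Theta)$, and so
\begin{equation}\label{eq:duality}
 \Big|\int_{\SS^d}f\,\mD H\Big|\leq E(f,\Theta)_p\,\|\mD H\|_{p'}.
\end{equation}

An invertible affine map $A$ of $\RR^d$ determines a linear map $\tilde A$ of $\RR^{d+1}$ by $\tilde A(y,1)=(Ay,1)$. We call $H$ a \emph{$\Lambda$-bump} if $H=H_0\circ A$, where $H_0$ is smooth and supported in $[-1,1]^d$, $\|H_0\|_{C^\nu}\lesssim1$, and $\|\tilde A\|\lesssim\Lambda$. The next estimate rests on the classical covariance of $T$ under linear maps.

\begin{lemma}\label{lem:bump}
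Every $\Lambda$-bump $H$ satisfies $\|\mD H\|_1\lesssim\Lambda^k$.
\end{lemma}

\begin{proof}
Let $\phi=\mD H_0$, so that $\|\phi\|_1\lesssim1$ by \eqref{eq:sobolev}. Extend $H_0^\sharp$ to $\RR^{d+1}\setminus\{0\}$ by positive homogeneity of degree $k$. Since $\tilde A$ preserves the last coordinate,
\[
 H^\sharp(\theta)=H_0^\sharp(\tilde A\theta)=\int_{\SS^d}\sigma_k\Big(\theta\cdot\frac{\tilde A^\top\eta}{|\tilde A^\top\eta|}\Big)|\tilde A^\top\eta|^k\phi(\eta)\,d\eta.
\]
The map $\eta\mapsto\tilde A^\top\eta/|\tilde A^\top\eta|$ is an odd diffeomorphism of $\SS^d$. Changing variables gives $H^\sharp=T\phi_A$, where $\phi_A$ is smooth, has parity $(-1)^{k+1}$, and satisfies $\|\phi_A\|_1\leq\|\tilde A\|^k\|\phi\|_1$. As $T$ is injective on functions of this parity, $\phi_A=\mD H$.
\end{proof}

\subsection{Oscillatory test functions}\label{sec:tests}

Fix nonzero real functions $\chi\in C_c^\infty(\{|y'|<\frac12\})$ and $\psi_0\in C_c^\infty(-1,1)$, and let $\psi=\psi_0^{(\nu)}$. Given
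\[
 1\leq\ell^{-1}\leq\lambda\leq\omega,\qquad |\varepsilon|\leq1,\qquad |b_0|\leq1,
\]
put
\begin{equation}\label{eq:envelope}
 b=y_d-b_0+\varepsilon y_1,\qquad B(y)=\chi(y'/\ell)\psi(\lambda b),\qquad v=\ell^{d-1}\lambda^{-1}.
\end{equation}
We assume that $\supp B\subset\{|y|\leq1\}$. This support has measure $\simeq v$. All estimates below are uniform in the five parameters. The first lemma concerns the high-frequency function.

\begin{lemma}\label{lem:alias}
Let $w=B\cos(\omega b+q)$, where $q$ is smooth and real and $|\partial^\gamma q|\lesssim\ell^{-|\gamma|}$ on $\supp B$ for $1\leq|\gamma|\leq\nu$. Then, for every measurable $a(y')$ with $|a|\leq1$,
\begin{equation}\label{eq:alias}
 \|\mD w\|_{p'}\lesssim\omega^{r_p}\lambda^{-2\delta}v^{1/p},\qquad
 \Big|\int_{\RR^d}a(y')B(y)w(y)\,dy\Big|\lesssim\frac{\lambda}{\omega}v.
\end{equation}
\end{lemma}

\begin{proof}
A smooth partition of unity in the variable $\omega b$ splits $w$ into $O(\omega/\lambda)$ pieces. Each piece is an $\omega$-bump, with $Ay=(y'/\ell,\omega b-i)$ for an integer $i$. Here the linear part of $A^{-1}$ has norm $\lesssim\ell$, so the derivatives of $q\circ A^{-1}$ are bounded. Lemma~\ref{lem:bump} gives $\|\mD w\|_1\lesssim\omega^{k+1}/\lambda$.

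Next, $|\partial^\gamma w|\lesssim\omega^{|\gamma|}$ for $|\gamma|\leq\nu$. Interpolating between $\mL^2$ and $\mH^\nu$ and using \eqref{eq:sobolev}, we get $\|\mD w\|_2\lesssim\omega^rv^{1/2}$. The first estimate now follows from \eqref{eq:holder}. For the second, use the coordinates $(y',b)$ and integrate $e^{i\omega b}$ by parts once against $\psi(\lambda b)^2e^{iq}$, whose $b$-derivative is $O(\lambda)$.
\end{proof}

We need two low-frequency functions: a plane wave, which is compatible with a regular grid, and a wave with a curved phase.

\begin{lemma}\label{lem:waves}
Consider either of the following choices.
\begin{enumerate}
\item[(a)] $u=B\cos(\lambda y_1)$ and $K=\lambda^{r_p}\ell^{2\delta}v^{1/p}$.
\item[(b)] $\ell=1$, $u=B\cos(\lambda\Omega(y'))$ with $\Omega(y')=y_1+\frac12|y'|^2$, and $K=\lambda^{r-1/2}$.
\end{enumerate}
Then
\begin{equation}\label{eq:waves}
 \|u\|_2^2\simeq v,\qquad \|\mD u\|_{p'}\lesssim K,\qquad \|\mS u\|_{\mW^{j,p}}\lesssim\lambda^j\frac vK\quad(0\leq j\leq\nu).
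\end{equation}
In case (b), the last estimate also holds for the $\mW^{j,\infty}$ norm.
\end{lemma}

\begin{proof}
The integrals of $\chi^2\cos^2(ty_1)$ and $\chi^2\cos^2(t\Omega)$ over $\RR^{d-1}$ are positive and continuous in $t\geq1$, and tend to $\frac12\int\chi^2$. Hence $\|u\|_2^2\simeq v$.

Write $u=a(y')\psi(\lambda b)$. We have $|\partial^\gamma u|\lesssim\lambda^{|\gamma|}$ for $|\gamma|\leq\nu$, and $u=\lambda^{-\nu}\partial_{y_d}^\nu[a(y')\psi_0(\lambda b)]$. Interpolation gives $\|u\|_{\mH^t}\lesssim\lambda^tv^{1/2}$ for $|t|\leq\nu$, so by \eqref{eq:sobolev},
\begin{equation}\label{eq:waveL2}
 \|\mD u\|_2\lesssim\lambda^rv^{1/2},\qquad \|\mS u\|_{\mH^j}\lesssim\lambda^{j-r}v^{1/2}.
\end{equation}

We next derive a formula for the derivatives of $\mS u$, regarded as a function on $\RR^{d+1}\setminus\{0\}$. Write $\eta=(\bar\eta,\eta_{d+1})$ and $\bar\eta=(\eta',\eta_d)$. Since $u$ annihilates polynomials of degree less than $\nu$ and is supported in the unit ball, $\mS u$ vanishes where $|\bar\eta|<|\eta_{d+1}|$. We therefore consider only points of $\SS^d$ with $|\bar\eta|\geq2^{-1/2}$. For fixed $\bar\eta\neq0$, the function $\eta_{d+1}\mapsto\mS u(\eta)$ has compact support, and $\sigma_k^{(k+1)}$ is $k!$ times the Dirac mass. Fourier inversion in $\eta_{d+1}$ gives
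\[
 \mS u(\eta)=\frac{k!}{2\pi}\int_\RR(i\tau)^{-k-1}\int_{\RR^d}u(y)e^{i\tau\tilde y\cdot\eta}\,dy\,d\tau.
\]
The inner integral decays rapidly in $\tau$ and vanishes to order $\nu$ at zero, so we may differentiate under the integral signs. Put
\[
 z=\eta'-\varepsilon\eta_de_1,\qquad c=\eta_{d+1}+b_0\eta_d,
\]
so that $\tilde y\cdot\eta=y'\cdot z+b\eta_d+c$ and $|z|+|\eta_d|\simeq1$. Substitute $\tau=\lambda t$ and integrate in $b$. A derivative of $\mS u$ of order $j\leq\nu$ becomes a sum, with bounded coefficients, of boundedly many terms $\lambda^{j-k-1}I$, where
\begin{equation}\label{eq:I}
 I=\int_\RR g(t)e^{i\lambda ct}\int_{\RR^{d-1}}(y')^\gamma a(y')e^{i\lambda t\,y'\cdot z}\,dy'\,dt,\qquad
 g(t)=t^{j-k-1}\int_\RR x^l\psi(x)e^{it\eta_dx}\,dx,
\end{equation}
and $|\gamma|+l\leq j$. The last integral is a Schwartz function of $t\eta_d$ that vanishes at zero to order at least $\nu-l\geq k+1-j$. Consequently, for every $R$,
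\begin{equation}\label{eq:g}
 |g(t)|+|g'(t)|\lesssim_R(1+|t|)^\nu(1+|t\eta_d|)^{-R}.
\end{equation}

\emph{Case (a).} The inner integral in \eqref{eq:I} is $\lesssim_R\ell^{d-1}\sum_\pm(1+\ell\lambda|tz\pm e_1|)^{-R}$. Since $\ell\lambda\geq1$ and $1+|t|\lesssim(1+|tz\pm e_1|)(1+|t\eta_d|)$, we obtain
\[
 |I|\lesssim\ell^{d-1}\sum_\pm\int_\RR\frac{dt}{(1+|t|)^2(1+\ell\lambda|tz_1\pm1|)^2}\lesssim\frac{\ell^{d-1}}{\ell\lambda}.
\]
For the last step, the set $|tz_1\pm1|\geq\frac12$ contributes $O((\ell\lambda)^{-2})$ to the integral. On its complement $(1+|t|)^{-2}\lesssim z_1^2$, and the contribution is $O(|z_1|/(\ell\lambda))$. Thus
\[
 \|\mS u\|_{\mW^{j,\infty}}\lesssim\lambda^j\frac{v}{\ell\lambda^{k+1}}.
\]
A partition of unity in $\lambda y_1$ splits $u$ into $O(\ell\lambda)$ pieces. Each is a $\lambda$-bump, with $Ay=(\lambda y_1-i,y_2/\ell,\dots,y_{d-1}/\ell,\lambda b)$. Hence $\|\mD u\|_1\lesssim\ell\lambda^{k+1}$. Since $K=(\ell\lambda^{k+1})^{2\delta}(\lambda^rv^{1/2})^{1-2\delta}$, these two bounds, \eqref{eq:waveL2} and \eqref{eq:holder} prove \eqref{eq:waves}.

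\emph{Case (b).} Here $v=\lambda^{-1}$, so $\|\mD u\|_{p'}\lesssim\|\mD u\|_2\lesssim K$. Since $v/K=\lambda^{-k-1-d/2}$, it remains to prove $|I|\lesssim\lambda^{-d/2}$. After expanding the cosine, the phase in \eqref{eq:I} is $\lambda\varphi$, where
\[
 \varphi(y',t)=\pm\Omega(y')+t\,y'\cdot z+ct.
\]
Choose a smooth function $\kappa$ supported in $\frac18\leq|x|\leq4$ and equal to one for $\frac14\leq|x|\leq2$. Split $g=g_1+g_2$ with $g_1(t)=g(t)\kappa(t|z|)$.

On $\supp\chi$ we have $\frac12\leq|\nabla\Omega|\leq\frac32$. Thus $|\nabla_{y'}\varphi|\gtrsim1+|tz|$ wherever $g_2(t)\neq0$, and integration by parts bounds the inner integral by $C_R\lambda^{-R}(1+|tz|)^{-R}$. By \eqref{eq:g}, the contribution of $g_2$ is $O(\lambda^{-R})$ for large $R$.

If $z=0$, then $g_1=0$. Otherwise $\varphi$ is a quadratic polynomial in $d$ variables whose Hessian determinant has modulus $|z|^2$. The Fourier transform of $e^{i\lambda\varphi}$ then has constant modulus $C\lambda^{-d/2}|z|^{-1}$, so the contribution of $g_1$ is
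\[
 \lesssim\lambda^{-d/2}|z|^{-1}\|\widehat{g_1}\|_1\lesssim\lambda^{-d/2}|z|^{-1}\|g_1\|_{\mH^1(\RR)}.
\]
On $\supp g_1$ we have $1+|t|\lesssim1+|t\eta_d|$ and $|t|\geq1/(8|z|)$. Hence \eqref{eq:g} gives $|g_1|+|g_1'|\lesssim(1+|t|)^{-2}$ and $\|g_1\|_{\mH^1}\lesssim|z|$, as required.
\end{proof}

\begin{lemma}\label{lem:target}
Let $u,K$ be as in Lemma~\ref{lem:waves}, and let $w$ be as in Lemma~\ref{lem:alias}, with the same $B$. Suppose that $\lambda/\omega$ is sufficiently small and that
\begin{equation}\label{eq:balance}
 \omega^{r_p}=\lambda^{r_p+2\delta}\ell^{2\delta}\ \text{ in case (a)},\qquad \omega^{r_p}=\lambda^{r_p+d\delta}\ \text{ in case (b)}.
\end{equation}
Put $G=u-w$ and $f=\lambda^{-s}Kv^{-1}\mS u$. Let $\bar p=p$ in case (a) and $\bar p=\infty$ in case (b).
\begin{enumerate}
\item[(i)] We have $\|f\|_{\mB^s_{\bar p,\infty}}\lesssim1$, and $E(f,\Theta)_p\gtrsim\lambda^{-s}$ whenever $G^\sharp$ vanishes on $\Theta$.
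\item[(ii)] Let $(f_m,G_m)$ be a sequence of such pairs, all in the same case. Suppose that the $B_m$ have disjoint supports and that the $\lambda_m$ form an increasing geometric progression. Then $F=\sum_mf_m\in\mB^s_{\bar p,\infty,*}$, and $E(F,\Theta)_p\gtrsim\lambda_m^{-s}$ whenever $G_m^\sharp$ vanishes on $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:balance} says that $\omega^{r_p}\lambda^{-2\delta}v^{1/p}=K$. Lemmas~\ref{lem:alias} and~\ref{lem:waves} therefore give $\|\mD G\|_{p'}\lesssim K$ and $\int uG\gtrsim v$. By \eqref{eq:pairing}, $\int f\,\mD G\gtrsim\lambda^{-s}K$, and \eqref{eq:duality} gives the lower bound. By \eqref{eq:waves} and Jackson's inequality,
\[
 \|f\|_{\bar p}\lesssim\lambda^{-s},\qquad \dist_{\bar p}(f,\PP_J)\lesssim\lambda^{-s}\min\{1,(\lambda/J)^\nu\}.
\]
This proves (i), because $\nu>s$. Summing these bounds over the geometric progression shows that the series for $F$ converges in $\mL^{\bar p}$ and that $\dist_{\bar p}(F,\PP_J)\lesssim J^{-s}$. Finally, \eqref{eq:pairing} and the disjoint supports give $\int F\,\mD G_m=\int f_m\,\mD G_m$, which proves (ii).
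\end{proof}

\section{Proofs of the main theorem}

\subsection{Proof of item \ref{item1}}\label{sec:upper}

Put $h=n^{-1/d}$. We may assume that $n$ is large, since the zero network handles bounded $n$. Fix a power of two $L\geq r$, and let $Q=[-1,1]^d$. Up to null sets, $\SS^d$ is the disjoint union of $2(d+1)$ faces, which are the images of $\theta(Q)$ under signed permutations of the coordinates. We describe the construction on $\theta(Q)$; the other faces are treated identically.

\paragraph{Discretization.}
Let $y^{(i)}$ be the points of $Q$ with $\theta(y^{(i)})\in\Theta_n$. Their fill distance in $Q$ is $\lesssim h$, and their separation is $\gtrsim h$. Local polynomial reproduction \cite[Theorem~3.14]{wendland} provides functions $A_i$ on $Q$ such that $\mathcal IF(y)=\sum_iA_i(y)F(y^{(i)})$ reproduces polynomials of degree at most $L$, and
\begin{equation}\label{eq:reproduction}
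 \sum_i|A_i(y)|\leq C,\qquad A_i(y)=0\quad\text{if }|y-y^{(i)}|>Ch.
\end{equation}
Taking at each $y$ the admissible vector of least Euclidean norm makes the $A_i$ measurable.

Let $P\in(\PP_\lambda)_*$ with $\lambda\in\NN$. Put $\mu=T^{-1}P$ and $u(y)=|\tilde y|^{-k-d-1}\mu(\theta(y))$, so that $\|\mu\|_2\lesssim\lambda^r\|P\|_2$. The contribution of our face to $P=T\mu$ is $\int_Qu(y)\sigma_k(\tilde y\cdot\eta)\,dy$. We replace it by
\[
 \sum_i\Big(\int_QuA_i\Big)\sigma_k(\tilde y^{(i)}\cdot\eta).
\]
Summing over the faces defines $\mN P\in L^k(\Theta_n)$, which depends linearly on $P$. By Cauchy--Schwarz, \eqref{eq:reproduction} and separation, its coefficients satisfy
\begin{equation}\label{eq:coefficients}
 \Big(n\sum_\theta a_\theta^2\Big)^{1/2}\lesssim\|\mu\|_2\lesssim\lambda^r\|P\|_2.
\end{equation}
With $F_\eta(y)=\sigma_k(\tilde y\cdot\eta)$, the contribution of our face to $P-\mN P$ is
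\begin{equation}\label{eq:error}
 e(\eta)=\int_Qu\,(F_\eta-\mathcal IF_\eta).
\end{equation}

\paragraph{The error for a polynomial.}
Let $\phi\in\mL^2(\SS^d)$ and $F(y)=|\tilde y|^kT\phi(\theta(y))$. Then $\int e\phi=\int_Qu\,(F-\mathcal IF)$ and $\|F\|_{\mH^r(2Q)}\lesssim\|\phi\|_2$. Divide $Q$ into cubes $Q'$ of side $\simeq h$, and let $Q''$ be a sufficiently large fixed dilate of $Q'$. Since $r>d/2$, Sobolev embedding and the Bramble--Hilbert lemma of integer or fractional order \cite{dupontscott} give
\[
 \sup_{Q'}|F-\mathcal IF|\lesssim\inf_{\deg\pi\leq L}\sup_{Q''}|F-\pi|\lesssim h^{r-d/2}|F|_{\mH^r(Q'')}.
\]
The cubes $Q''$ have bounded overlap. Hence $\|F-\mathcal IF\|_{\mL^2(Q)}\lesssim h^r\|\phi\|_2$, and by duality
\begin{equation}\label{eq:errorL2}
 \|P-\mN P\|_2\lesssim(h\lambda)^r\|P\|_2.
\end{equation}

On either side of the hyperplane $\tilde y\cdot\eta=0$, the function $F_\eta$ is a polynomial of degree at most $k\leq L$. Therefore $F_\eta-\mathcal IF_\eta$ vanishes unless $|\tilde y\cdot\eta|\leq Ch$, and it is $O(h^k)$ there. On each parallel $\{\theta:\theta\cdot\eta=t\}$ with $|t|\leq\frac12$, the trace inequality bounds the integral of $\mu^2$ by
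\[
 C\|\mu\|_2\big(\|\mu\|_2+\|\nabla\mu\|_2\big)\lesssim\lambda\|\mu\|_2^2.
\]
It follows that
\[
 |e(\eta)|\lesssim h^k\int_{|\theta\cdot\eta|\leq Ch}|\mu(\theta)|\,d\theta\lesssim h^{k+1}\lambda^{r+1/2}\|P\|_2.
\]
Combining this with \eqref{eq:errorL2} and \eqref{eq:holder}, and using $\|P\|_2\lesssim\|P\|_p$, we obtain
\begin{equation}\label{eq:errorLp}
 \|P-\mN P\|_p\lesssim h^{r_p}\lambda^{r_p+d\delta}\|P\|_p.
\end{equation}

\paragraph{Summation.}
Let $f\in\mB^s_{p,\infty,*}$ have norm one. Put $P_0=\mV_1f$ and $P_l=\mV_{2^l}f-\mV_{2^{l-1}}f$ for $l\geq1$. Then $f=\sum_lP_l$, $P_l\in(\PP_{2^{l+1}})_*$ and $\|P_l\|_p\lesssim2^{-ls}$. Set
\[
 \Lambda=h^{-r_p/(r_p+d\delta)}\leq h^{-1},\qquad f_n=\sum_{2^l\leq\Lambda}\mN P_l.
\]
By \eqref{eq:errorLp},
\begin{equation}\label{eq:sum}
 \|f-f_n\|_p\lesssim h^{r_p}\sum_{2^l\leq\Lambda}2^{l(r_p+d\delta-s)}+\Lambda^{-s}.
\end{equation}
The right-hand side is $O(\Lambda^{-s})$ if $s<r_p+d\delta$, is $O(h^{r_p})$ if $s>r_p+d\delta$, and is $O(h^{r_p}\log(n+1))$ in the case of equality. This proves the error bounds. If $s=r-\alpha d<r$, then \eqref{eq:coefficients} bounds the coefficient norm of $f_n$ by $C\sum_{2^l\leq\Lambda}2^{l(r-s)}\lesssim\Lambda^{\alpha d}\leq n^\alpha$.

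\subsection{Proof of item \ref{item2}}\label{sec:lower}

Put $\omega_m=2\pi2^m$. For a nested sequence the errors decrease with $n$, so it suffices to prove \eqref{eq:lower} for large $n$.

\paragraph{Case 1: $s<r_p+d\delta$.}
In \eqref{eq:envelope}, take $\ell=1$, $\varepsilon=0$ and $\lambda=\lambda_m=\omega_m^{r_p/(r_p+d\delta)}$. Since $\sum_m\lambda_m^{-1}<\infty$, we can choose a large $m_0$ and offsets $b_0=b_{0,m}$ so that the envelopes $B_m$, $m\geq m_0$, have disjoint supports in $\{|y_d|\leq\frac12\}$. Set
\[
 G_m(y)=B_m(y)\big[\cos(\lambda_m\Omega(y'))-\cos(\omega_my_d)\big].
\]
This is case (b) of Lemma~\ref{lem:target}, with constant $q=\omega_mb_{0,m}$, and $\lambda_m/\omega_m\to0$. Let $F\in\mB^s_{\infty,\infty,*}$ be the resulting target, and put
\[
 Z_m=\{\theta\in\SS^d:\ G_l^\sharp(\theta)=0\text{ for all }l\geq m\}.
\]

These sets increase with $m$. We claim that $Z_m$ is $2^{-m}$-dense. A point outside $Z_m$ has the form $\pm\theta(y)$ with $G_l(y)\neq0$ for some $l\geq m$. The function $G_l$ vanishes whenever $\omega_ly_d-\lambda_l\Omega(y')\in2\pi\ZZ$. Hence its nearest zero $y^*$ on the line $y+\RR e_d$ satisfies $|y-y^*|\leq2^{-l}$. This zero lies in $\supp G_l$, so all the other functions $G_{l'}$ vanish there as well. Thus $\pm\theta(y^*)\in Z_m$, which proves the claim.

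Lemma~\ref{lem:select} now gives a nested, antipodally quasi-uniform sequence with $\Theta_n\subset Z_{m(n)}$. By Lemma~\ref{lem:target}(ii),
\[
 E(F,\Theta_n)_p\gtrsim\lambda_{m(n)}^{-s}\simeq n^{-\beta_d(s)/d}.
\]

\paragraph{Case 2: $s\geq r_p+d\delta$.}
Use the fixed envelope $B(y)=\chi(y')\psi(2y_d)$, and put
\[
 F=\mS B\in C_*^\infty(\SS^d),\qquad G_m(y)=B(y)\big[1-\cos(\omega_my_d)\big].
\]
Lemma~\ref{lem:alias}, with $\lambda=2$ and $\ell=1$, gives $\|\mD G_m\|_{p'}\lesssim2^{mr_p}$ and $\int BG_m\to\int B^2>0$. By \eqref{eq:pairing} and \eqref{eq:duality}, for large $m$,
\begin{equation}\label{eq:saturation}
 E(F,\Theta)_p\gtrsim2^{-mr_p}\qquad\text{whenever }G_m^\sharp\text{ vanishes on }\Theta.
\end{equation}
The zero sets of the functions $G_m^\sharp$ increase with $m$ and are $2^{-m}$-dense. Lemma~\ref{lem:select} completes the proof.

\subsection{Proof of item \ref{item3}}

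Let $N=2^m$. For $y\in Q$, we have $\pm\theta(y)\in\Gamma_N$ if and only if $Ny\in\ZZ^d$. It again suffices to consider large $N$.

\paragraph{Lower bound.}
If $s\geq r_p+2\delta$, apply \eqref{eq:saturation} with $\Theta=\Gamma_N$. Otherwise take
\[
 \omega_m=2\pi2^m,\qquad \lambda_m=\omega_m^{r_p/(r_p+2\delta)},\qquad \ell=1,\qquad \varepsilon_m=\lambda_m/\omega_m.
\]
The envelope $B_m$ is supported in $|y_d-b_{0,m}|\leq\lambda_m^{-1}+\varepsilon_m$. These widths are summable, so for $m\geq m_0$ the supports can be placed disjointly in $\{|y_d|\leq\frac12\}$. Set
\[
 G_m(y)=B_m(y)\big[\cos(\lambda_my_1)-\cos(\lambda_my_1+\omega_my_d)\big].
\]
Then $G_m^\sharp$ vanishes on $\Gamma_N$. By the choice of $\varepsilon_m$, the second phase equals $\omega_mb$ plus a constant. Case (a) of Lemma~\ref{lem:target}(ii) therefore gives $F\in\mB^s_{p,\infty,*}$ with $E(F,\Gamma_N)_p\gtrsim\lambda_m^{-s}\simeq N^{-\beta_2(s)}$.

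\paragraph{Upper bound.}
Assume $k\geq1$, and put $h=1/N$. Divide $Q$ into cubes of side $Lh$, and let $\mathcal I$ be tensor-product Lagrange interpolation of degree $L$ in each variable at the points of $h\ZZ^d$ in each cube. This operator satisfies \eqref{eq:reproduction}. The construction of Section~\ref{sec:upper} thus gives a linear map $\mN$ into $L^k(\Gamma_N)$ for which \eqref{eq:errorL2} holds. We shall prove that
\begin{equation}\label{eq:gridinfty}
 \|P-\mN P\|_\infty\lesssim h^{k+1}\lambda^{k+2}(\log N)^d\|P\|_\infty,\qquad P\in(\PP_\lambda)_*,\quad1\leq\lambda\leq4N.
\end{equation}

Normalize $\|P\|_\infty=1$. For a fixed $\zeta\in C_c^\infty(\RR^d)$, let $u(y)=\zeta(y)|\tilde y|^{-k-d-1}(T^{-1}P)(\theta(y))$. We first estimate $\widehat u$. Split $P=P^++P^-$, where $P^+$ has parity $(-1)^{k+1}$ and $P^-$ has the opposite parity. Since $P^-\in\PP_k$, its contribution to $\widehat u(\xi)$ is $O(1)$. With $H(y)=\zeta(y)e^{-i\xi\cdot y}$, the contribution of $P^+$ is
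\[
 \frac12\int_{\SS^d}(T^{-1}P^+)H^\sharp=\frac12\int_{\SS^d}P^+\mD H.
\]
Cutting $H$ smoothly into slabs perpendicular to $\xi$ expresses it as a sum of $O(1+|\xi|)$ functions, each a $(1+|\xi|)$-bump. Lemma~\ref{lem:bump} gives $|\widehat u(\xi)|\lesssim(1+|\xi|)^{k+1}$.

The rotation generators span each tangent space and commute with $T^{-1}$. A derivative of $u$ of order $j$ is therefore a finite sum of functions of the same form as $u$, with other fixed cutoffs and with at most $j$ generators applied to $P$. Hence $|\xi|^j|\widehat u(\xi)|\lesssim\lambda^j(1+|\xi|)^{k+1}$. Using $j=0$ for $|\xi|\leq\lambda$ and $j=2d+k+1$ otherwise, we obtain
\begin{equation}\label{eq:uhat}
 |\widehat u(\xi)|\lesssim\lambda^{k+1}\prod_{i=1}^d(1+|\xi_i|/\lambda)^{-2}.
\end{equation}

Now take $\zeta=1$ on $Q$ and consider the error \eqref{eq:error}. It is zero if the hyperplane $\tilde y\cdot\eta=0$ misses $Q$. Otherwise $|\bar\eta|\gtrsim1$, and after a permutation of coordinates $|\eta_d|\gtrsim1$. Write $y=c+hx$, where $c$ is the lower corner of an interpolation cube and $x\in[0,L)^d$. If $l_\iota$ are the Lagrange polynomials for the nodes $\iota\in\{0,\dots,L\}^d$, then
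\[
 (F_\eta-\mathcal IF_\eta)(y)=h^kW_x(N\tilde c\cdot\eta),\qquad
 W_x(t)=\sigma_k(t+x\cdot\bar\eta)-\sum_\iota l_\iota(x)\sigma_k(t+\iota\cdot\bar\eta).
\]
The function $W_x$ is supported in $|t|\leq L\sqrt d$. Since $k\geq1$, it is continuous and its second derivative is a measure of uniformly bounded mass. Thus $|\widehat{W_x}(\tau)|\lesssim(1+|\tau|)^{-2}$. Insert the Fourier representations of $u$ and $W_x$ in
\[
 e(\eta)=h^k\int_{[0,L)^d}h^d\sum_cu(c+hx)W_x(N\tilde c\cdot\eta)\,dx.
\]
The sum over $c$ becomes a product of $d$ geometric sums, and we find
\[
 |e(\eta)|\lesssim h^k\int_\RR\int_{\RR^d}\frac{|\widehat u(\xi)|}{(1+|\tau|)^2}\prod_{i=1}^dD(\xi_i+N\tau\eta_i)\,d\xi\,d\tau,\qquad
 D(t)=\frac{1}{1+\dist(t,\frac{2\pi N}{L}\ZZ)}.
\]
The integral of $D$ over any interval of length $O(N)$ is $O(\log N)$. Apply \eqref{eq:uhat} and integrate in the following order. For each $i<d$, the $\xi_i$-integral, split into intervals of length $\lambda$, is $O(\log N)$. The $\tau$-integral, split into unit intervals, is $O(h\log N)$ because $|\eta_d|\simeq1$. The remaining $\xi_d$-integral is $O(\lambda)$. This proves \eqref{eq:gridinfty}.

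The orthogonal projection $\Pi_*$ onto $\mL^2_*$ is a parity projection plus finitely many harmonic projections, so it is also bounded on $\mL^\infty$. Apply the Riesz--Thorin theorem to $(\mathrm{Id}-\mN)\mV_\lambda\Pi_*$, using \eqref{eq:errorL2} and \eqref{eq:gridinfty}. For $P\in(\PP_\lambda)_*$ and $\lambda\leq2N$, it gives
\[
 \|P-\mN P\|_p\lesssim h^{r_p}\lambda^{r_p+2\delta}(\log N)^d\|P\|_p.
\]
The summation \eqref{eq:sum}, with $2\delta$ in place of $d\delta$, now yields \eqref{eq:gridupper}.

\subsection{Proof of item \ref{item4}}

\paragraph{Lower bound.}
Rotate the sphere, and multiply and shift $\Phi$ by constants, adjusting $\omega_n$ and $c_n$ accordingly. We may then assume that $\theta(0)\in U$ and $\Phi(\theta(y))=y_d+O(|y|^2)$. In Section~\ref{sec:tests}, take
\[
 \omega=\omega_n,\qquad \ell=\omega^{-1/2},\qquad \lambda=\omega^{\frac{r_p+\delta}{r_p+2\delta}},\qquad \varepsilon=\lambda/\omega,\qquad b_0=0.
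\]
For large $n$ we have $1\leq\ell^{-1}\leq\lambda\leq\omega$. Moreover, $\lambda/\omega\to0$ and \eqref{eq:balance} holds in case (a). The envelope $B$ is supported in $|y|\lesssim\ell$, so $\theta(\supp B)\subset U$ for large $n$. Set
\[
 G(y)=B(y)\big[\cos(\lambda y_1)-\cos\big(\lambda y_1+\omega\Phi(\theta(y))+c_n\big)\big].
\]
By Definition~\ref{def:layered}, $G^\sharp$ vanishes on $\Theta_n$. The second phase is $\omega b+q$, where $q=c_n+\omega(\Phi(\theta(y))-y_d)$. On $\supp B$, the first derivatives of $q$ are $O(\omega\ell)=O(\ell^{-1})$, and the higher derivatives are $O(\omega)=O(\ell^{-2})$. Lemma~\ref{lem:target}(i) applies and gives \eqref{eq:layered}.

\paragraph{The approximation class.}
Suppose that the sequence is nested and that \eqref{eq:class} holds for some $t>0$. The right-hand side of \eqref{eq:class} is a Banach space under the norm $\|f\|_p+\sup_nn^{t/d}E(f,\Theta_n)_p$. By the closed graph theorem, this norm is equivalent to the Besov norm. Then \eqref{eq:layered} forces
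\[
 t\leq s\,\frac{r_p+\delta}{r_p+2\delta}<s.
\]

On the other hand, neurons with pairwise nonparallel parameters are singular on different great spheres, and so are linearly independent. Thus $\dim L^k(\Theta_n)\geq n/2$. For large $n$, choose $J\simeq n^{1/d}$ with $\dim\PP_{2J}<n/2$, and then a nonzero $g\in L^k(\Theta_n)$ with $\mV_Jg=0$. Nestedness gives $E(g,\Theta_l)_p=0$ for $l\geq n$. By the equivalence of norms,
\[
 \|g\|_p=\|g-\mV_Jg\|_p\lesssim J^{-s}\|g\|_{\mB^s_{p,\infty}}\lesssim n^{(t-s)/d}\|g\|_p.
\]
Since $t<s$, this is impossible for large $n$. This completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(1):629--681, 2017.

\bibitem{daixu} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

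\bibitem{dupontscott} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34:441--463, 1980.

\bibitem{hetian} J.~He and Z.~Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.

\bibitem{integral} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

\bibitem{optimal} X.~Liu, T.~Mao, and J.~Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687, 2026.

\bibitem{source} Y.~Liu, T.~Mao, J.~Siegel, and J.~Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.

\bibitem{domains} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.

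\bibitem{logan} B.~F. Logan. The uncertainty principle in reconstructing functions from projections. \emph{Duke Math. J.}, 42:661--706, 1975.

\bibitem{radon} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem{lower} T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

\bibitem{mhaskar} H.~N. Mhaskar. Function approximation with zonal function networks with activation functions analogous to the rectified linear unit functions. \emph{J. Complexity}, 51:1--19, 2019.

\bibitem{petrushev} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30(1):155--189, 1998.

\bibitem{sss} A.~Seeger, C.~D. Sogge, and E.~M. Stein. Regularity properties of Fourier integral operators. \emph{Ann. of Math.}, 134:231--251, 1991.

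\bibitem{siegelxu} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24:481--537, 2024.

\bibitem{stefanov} P.~Stefanov. Semiclassical sampling and discretization of certain linear inverse problems. \emph{SIAM J. Math. Anal.}, 52:5554--5597, 2020.

\bibitem{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{yangzhou} Y.~Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. \emph{Constr. Approx.}, published online, 2024.

\end{thebibliography}
\end{document}
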